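# KEEP THE CHAIN, KEEP THE MARGIN: A SHORT PROOF AND A CORRECTION FOR POSET EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghanbari & Panahi (2026) model reasoning as the embedding of a partial order by keys and queries. Their main theorem asserts that an order of width $w$ and height $h$ has a canonical embedding of dimension $2w$, and that every $m$-dimensional canonical embedding has margin $O(\sqrt{m/h})$. This theorem cannot be proved at full strength, because its second assertion is false: a chain admits a constant margin in dimension $2\sqrt h$. We prove the first assertion with a single formula, which also lowers the dimension to $w+1$. We replace the second by the bound $O(\sqrt m\,h^{-2/m})$ and show that the exponent $2/m$ is asymptotically optimal. All proofs are elementary and self-contained.

## 1 INTRODUCTION

A model that decides whether one statement supports another can be idealized as a pair of vector maps, with the sign of an inner product giving the answer. Two costs then matter: how many dimensions the maps need, and how close the scores of valid inferences come to zero. Theorem 2 of Ghanbari & Panahi (2026), henceforth GP, makes one claim about each. For a finite partial order of width $w$ and height $h$, the claims are:

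- **(I)** A canonical embedding exists in dimension $2w$.
- **(II)** In any dimension $m$, all canonical embeddings have margin $\epsilon\le c\sqrt{m/h}$ for a universal constant $c$, which may be taken to be $4$.

Our aim was a simpler proof of both claims. We obtain one for (I). **No proof of (II) exists**, so we give a counterexample and prove a corrected bound instead.

This paper makes three contributions:

1. We prove (I) in a few lines, with $w+1$ in place of $2w$. The proof also covers edges between different chains, which the original construction omits.
2. We disprove (II) with an explicit matrix whose entries lie in $\{-1,0,1,2\}$.
3. We prove $\epsilon=O(\sqrt m\,h^{-2/m})$ by comparing volumes, and we match the exponent up to a factor $1+o(1)$. The rate in (II) is valid for $m\le4$ and invalid for each fixed $m\ge11$.

## 2 THEORETICAL BASIS FOR DIMENSION AND MARGIN

This section fixes the model and states the results. The proofs are in Appendices B–E.

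### 2.1 Inference Graphs and Their Embeddings

An *inference graph* $\mathcal G=(V,E)$ is a finite, nonempty poset, and $u\to v$ means $(u,v)\in E$. In particular, $u\to u$ for every node. Put $n=|V|$, $N=|E|$ and $\rho=N/n^2\le1$. The *height* $h$ is the largest number of nodes in a chain. The *width* $w$ is the least number of chains that partition $V$. We write $[b]=\{1,\dots,b\}$ and use $\operatorname{sgn}0=0$.

**Definition 1.** *Maps $\mathrm k,\mathrm q:V\to\mathbb R^m$ form an* **embedding** *if the score $A(u,v)=\langle\mathrm q(u),\mathrm k(v)\rangle$ is positive exactly when $u\to v$. The least score of an edge is the* **margin** *$\epsilon$.*

A margin is meaningful only after the scale is fixed.

**Definition 2.** *An embedding is* **canonical** *if*

$$\frac1n\sum_v\mathrm k(v)\mathrm k(v)^T=I,\qquad \frac1n\sum_v\mathrm q(v)\mathrm q(v)^T=D,\tag{1}$$

*where $D$ is diagonal and $\operatorname{Tr}D=\rho$.*

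Equation 1 gives $\|A\|_F^2=n^2\operatorname{Tr}D$, so the trace condition says that $\|A\|_F^2=N$. This is the scale used in the appendices of GP, including the proof of (II).

Their printed definition has $\operatorname{Tr}D=N$ instead, which multiplies all queries and margins by $n$. **Our existence results and counterexamples therefore hold under both conventions.** Our upper bound must be multiplied by $n$ under the printed one.

### 2.2 How Many Dimensions Suffice?

By equation 1, the $n$ keys span $\mathbb R^m$, so a canonical embedding always has $m\le n$. Claim (I) must be read with this restriction.

**Theorem 1.** *An inference graph of width $w$ has a canonical embedding in every dimension $m$ with $\min(w+1,n)\le m\le n$.*

Since $w+1\le2w$, this gives dimension exactly $2w$ whenever $2w\le n$, and dimension less than $2w$ otherwise. See Appendix C for the proof.

### 2.3 Must a Long Chain Have a Small Margin?

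Claim (II) would force the margin to vanish whenever $m=o(h)$. The next result, also proved in Appendix C, shows that it need not.

**Theorem 2.** *For every integer $b\ge2$, the chain of height $h=b^2$ has a canonical embedding of dimension $m=2b$ with margin $\epsilon>1/\sqrt8$.*

Here $\sqrt{m/h}=\sqrt{2/b}\to0$, so (II) fails for every constant $c$. For $c=4$, it fails at $b=256$.

In a fixed dimension the margin does decay, with an exponent that depends on the dimension (see Appendix D).

**Theorem 3.** *Every canonical embedding of an inference graph in dimension $m\ge2$ satisfies*

$$\epsilon\le128\pi\sqrt{m\rho}\;n^{-2/m}\le128\pi\sqrt m\;h^{-2/m}.\tag{2}$$

For $2\le m\le4$, this gives the inequality in (II) with $c=128\pi$. The case $m=1$ is trivial. A rank-one matrix cannot realize a two-element chain, so $h=1$, and $N\epsilon^2\le\|A\|_F^2$ gives $\epsilon\le1$.

Our last result limits any improvement of the exponent (see Appendix E).

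**Theorem 4.** *For an integer $b\ge2$, put $\eta_b=6/\log_2b$.*

1. *Every chain of height $h\ge b+2$ has a canonical embedding of dimension $b+2$ with $\epsilon\ge h^{-\eta_b}/91$.*
2. *For all integers $h\ge m\ge7$, some inference graph of height $h$ has a canonical embedding of dimension $m$ with $\epsilon\ge h^{-\alpha_m}/(44m)$, where*

$$\alpha_m=\min\left\{\frac4{m-2},\ \frac{2+2\eta_b}{m-b-2}\right\},\qquad b=\lfloor\sqrt m\rfloor.$$

Since $\eta_b\to0$, part 1 rules out every bound $\epsilon\le C(m)h^{-\gamma}$ with a fixed $\gamma>0$, even for chains. In part 2, $\alpha_m=(2+o(1))/m$ as $m\to\infty$, which matches Theorem 3. Moreover, $\alpha_m\le4/9$ for $m\ge11$, so the rate $h^{-1/2}$ fails in each of these dimensions.

### 2.4 What Does Breaking the Chain Achieve?

GP use (II) to motivate replacing $\mathcal G$ by a sub-poset of smaller height. The first bound in equation 2 does not involve the height, and it applies to every sub-poset on the same nodes. Hence, in a fixed dimension, deleting edges cannot keep the margin away from zero as $n$ grows. Decomposition may still help for particular graphs or for other reasons, and our results do not bear on the question-answering experiments of GP.

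## 3 CONCLUSION

The width claim of GP holds in a stronger form and has a very short proof. The margin claim is false, and the worst-case decay exponent in dimension $m$ is $(2+o(1))/m$. We have not determined whether the rate $h^{-1/2}$ holds for $5\le m\le10$, whether $c=4$ suffices for $m\le4$, or the optimal exponent for chains alone.

## A RELATED WORK

**Reachability Embeddings:** The chain partition, the rank-two matrix for a single chain, and normalization by singular value decomposition (SVD) all appear in GP. Recording where the successors of a node begin in each chain is the indexing method of Jagadish (1990). Theorem 1 writes that index as a low-rank matrix. Gokhale et al. (2026) bound the dimension of the same kind of embedding in terms of treewidth and cross-edges.

**The Greater-Than Matrix:** The adjacency matrix of a chain is the greater-than matrix. Its discrepancy has order $1/\log h$ (Srinivasan & Yehudayoff, 2023), and it has entrywise approximations of polylogarithmic rank (see Alon et al., 2013). The latter fact is already incompatible with (II). Theorem 2 is an elementary instance of this known phenomenon.

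**Packing Bounds:** Weller et al. (2025) and Bangachev et al. (2026) use volume arguments to relate dimension and margin in retrieval. Our proof of Theorem 3 also borrows an idea from convex approximation, where moving outward by a fixed distance halves the exponent of a packing bound (Dudley, 1974; Bronshteyn & Ivanov, 1975).

**Multiscale Constructions:** Lemma 2 reuses coordinates across scales, in the spirit of Assouad (1983). Its correction terms were suggested by the lifting of rough paths (Lyons & Victoir, 2007). Lemma 3 uses the standard low-rank expansion of squared distances. No theorem from the works above is used in our proofs.

## B FROM LOW-RANK MATRICES TO CANONICAL EMBEDDINGS

Say that a matrix $A\in\mathbb R^{V\times V}$ **fits** $\mathcal G$ if its entries are at least $1$ on edges and at most $0$ elsewhere.

**Lemma 1.** *If $A$ fits $\mathcal G$ and $\operatorname{rank}A\le m\le n$, then $\mathcal G$ has a canonical embedding of dimension $m$ with $\epsilon\ge\sqrt N/\|A\|_F$.*

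*Proof.* Take an SVD

$$\frac{\sqrt N}{\|A\|_F}A=U\Sigma W^T,$$

where $U$ and $W$ have $m$ orthonormal columns and $\Sigma$ may have zeros on its diagonal. Let the keys be the rows of $\sqrt n\,W$ and the queries the rows of $U\Sigma/\sqrt n$. The scores are then the entries of the displayed matrix. Equation 1 holds with $D=\Sigma^2/n^2$, whose trace is $N/n^2$. ∎

## C PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Partition $V$ into chains $C_1,\dots,C_w$, each listed in increasing order. Let $t_i(u)$ count the nodes $v\in C_i$ with $u\not\to v$. By transitivity, these are the first $t_i(u)$ nodes of $C_i$. Therefore the matrix

$$A(u,v)=j-t_i(u),\qquad v\text{ the }j\text{th node of }C_i,\tag{3}$$

fits $\mathcal G$. Each row is a linear combination of the position vector $v\mapsto j$ and the indicator vectors of the $w$ chains. Thus $\operatorname{rank}A\le\min(w+1,n)$, and Lemma 1 applies. ∎

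**Proof of Theorem 2.** Identify the chain with $[b]^2$ in lexicographic order, and set

$$A(x,y)=\operatorname{sgn}(y_1-x_1)+\mathbf 1[x_2\le y_2].\tag{4}$$

The entry is $1$ or $2$ if $x_1<y_1$, and it is $-1$ or $0$ if $x_1>y_1$. If $x_1=y_1$, it equals $\mathbf 1[x_2\le y_2]$. So $A$ fits the chain.

Each summand has at most $b$ distinct rows, so $\operatorname{rank}A\le2b\le h$. Since $\|A\|_F\le2h$ and $N>h^2/2$, Lemma 1 gives $\epsilon>1/\sqrt8$. ∎

**Comparison with the original argument.** For (I), GP embed each chain separately and place the results in mutually orthogonal planes. Every edge between two chains then has score zero, so the construction fails on the three-node poset with $u\to z$, $v\to z$ and $u,v$ incomparable. Equation 3 treats all edges at once.

For (II), their trace-norm estimate requires the matrix $Q$ of their equation 17 to be orthogonal. For $n=3$, its last two columns are $(-2,1,1)^T/\sqrt6$ and $(-1,-1,2)^T/\sqrt6$, whose inner product is $1/2$.

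## D PROOF OF THEOREM 3

We assign disjoint regions of a ball to the nodes and show that at least half of these regions are large.

**Good nodes.** By reflexivity, $\langle\mathrm q(u),\mathrm k(u)\rangle\ge\epsilon>0$. Let $\hat q_u$ and $\hat k_u$ be the unit vectors along $\mathrm q(u)$ and $\mathrm k(u)$. Taking traces in equation 1 and applying Cauchy–Schwarz gives

$$\frac1n\sum_u\|\mathrm q(u)\|\,\|\mathrm k(u)\|\le\sqrt{m\rho}.$$

Hence at least $n/2$ nodes, which we call *good*, have $\|\mathrm q(u)\|\,\|\mathrm k(u)\|\le2\sqrt{m\rho}$. For these nodes,

$$1\ge\langle\hat q_u,\hat k_u\rangle\ge\delta:=\frac{\epsilon}{2\sqrt{m\rho}}.$$

**Disjoint regions.** Write $[0,\hat k_u]$ for the segment from $0$ to $\hat k_u$, and define

$$R_u=\left\{\xi\in\mathbb R^m:\ \operatorname{dist}(\xi,[0,\hat k_u])\le1,\ \ \langle\hat q_u,\xi\rangle>1\right\}.$$

These sets lie in the ball of radius $2$ about the origin. Given distinct nodes $u$ and $v$, antisymmetry lets us assume $u\not\to v$, so that $\langle\hat q_u,\hat k_v\rangle\le0$. Every $\xi$ within distance $1$ of $[0,\hat k_v]$ then has $\langle\hat q_u,\xi\rangle\le1$. Thus $R_u\cap R_v=\emptyset$.

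**Volume.** Fix a good node $u$. Choose a two-dimensional subspace $\Pi$ containing $\hat q_u$ and $\hat k_u$, and a unit vector $e\in\Pi$ orthogonal to $\hat k_u$. Consider the points

$$\xi=(1-\tfrac\delta4)\hat q_u+t\hat k_u+se+z,$$

where $\frac12\le t\le1$, $|s|\le\frac\delta8$, and $z\in\Pi^\perp$ with $\|z\|^2\le\frac\delta8$. They all belong to $R_u$, because

$$\|\xi-t\hat k_u\|^2\le(1-\tfrac\delta8)^2+\tfrac\delta8\le1,\qquad \langle\hat q_u,\xi\rangle\ge1-\tfrac\delta4+\tfrac\delta2-\tfrac\delta8>1.$$

Up to translation, these points form an orthogonal product of two intervals, of lengths $1/2$ and $\delta/4$, and an $(m-2)$-dimensional ball of radius $\sqrt{\delta/8}$. Its volume is $\omega_{m-2}(\delta/8)^{m/2}$, where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$ and $\omega_0=1$.

Summing over the good nodes and using $\omega_m=(2\pi/m)\,\omega_{m-2}$, we obtain

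$$\frac n2\,\omega_{m-2}\left(\frac\delta8\right)^{m/2}\le2^m\omega_m\le2^m\pi\,\omega_{m-2}.$$

Therefore $\delta\le32(2\pi/n)^{2/m}\le64\pi\,n^{-2/m}$, which is the first inequality in equation 2. The second follows from $\rho\le1$ and $h\le n$. ∎

## E PROOF OF THEOREM 4

We first extend the two-digit construction of equation 4 to many digits, without increasing the rank with each digit.

**Lemma 2.** *For integers $b,h\ge2$, the chain of height $h$ is fitted by a matrix $B$ with $\operatorname{rank}B\le b+2$ and $\|B\|_F\le64h^{1+\eta_b}$.*

*Proof.* Let $d=\lceil\log_bh\rceil$, and identify the chain with the first $h$ strings of $[b]^d$ in lexicographic order. Let $S$ be the $b\times b$ matrix $S(a,a')=\operatorname{sgn}(a'-a)$. Define

$$M(x,y)=\sum_{s,t=1}^d8^{-s-t}\,T_{st}(x,y),\qquad T_{st}(x,y)=S(x_s,y_t)-\begin{cases}S(y_s,y_t),&s<t,\\ S(x_s,x_t),&s\ge t.\end{cases}$$

Clearly $M(x,x)=0$. Suppose that $x$ and $y$ first differ at position $j$. If $\min(s,t)<j$, then $T_{st}=0$, since $x_s=y_s$ in the case $s<t$ and $x_t=y_t$ in the case $s\ge t$. The term $s=t=j$ contributes $64^{-j}\operatorname{sgn}(y_j-x_j)$. As $|T_{st}|\le2$, the remaining terms have total absolute value at most

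$$2\cdot64^{-j}\left((8/7)^2-1\right)<\tfrac23\cdot64^{-j}.$$

So $M(x,y)$ has the sign of $y_j-x_j$ and magnitude at least $64^{-d}/3$. Consequently, $B(x,y)=1+3\cdot64^dM(x,y)$ fits the chain.

For the norm, $|M(x,y)|\le2/49$ gives $|B(x,y)|\le64^d\le64h^{\eta_b}$, and $B$ has $h^2$ entries.

For the rank, put $f(x)=\sum_s8^{-s}e_{x_s}$, where $e_1,\dots,e_b$ is the standard basis of $\mathbb R^b$. Then $B(x,y)$ is the sum of $3\cdot64^df(x)^TSf(y)$, a function of $x$ alone, and a function of $y$ alone. Its rank is at most $b+2$. ∎

Next, we add many edges without changing the height.

**Lemma 3.** *Suppose that $B$ fits the chain of height $h\ge2$ and that $\|B\|_F\le64h^\beta$ with $\beta>0$. For every integer $p\ge1$, some inference graph of height $h$ is fitted by a matrix $A$ with*

$$\operatorname{rank}A\le\operatorname{rank}B+p+2,\qquad\frac{\sqrt N}{\|A\|_F}\ge\frac{h^{-2\beta/(p+2)}}{16p+256}.$$

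*Proof.* Let $r=\lceil h^{\beta/(p+2)}\rceil$. Order $[r]^p\times\{0,1\}$ by placing every $(x,0)$ below every $(y,1)$, with no other strict relations. This poset has height $2$ and at least $r^{2p}$ edges. Since $1\le\|x-y\|^2\le pr^2$ for $x\ne y$, it is fitted by

$$L\big((x,i),(y,j)\big)=1-\|x-y\|^2+pr^2(j-i).$$

This is $2\langle x,y\rangle$ plus a function of the row and a function of the column, so $\operatorname{rank}L\le p+2$. Its entries have magnitude at most $2pr^2$, so $\|L\|_F\le4pr^{p+2}$.

The disjoint union of this poset and the chain has height $h$, and it is fitted by the block-diagonal matrix $A=L\oplus B$. As $h^\beta\le r^{p+2}$, we have $\|A\|_F\le(4p+64)r^{p+2}$. The claim follows from $\sqrt N\ge r^p$ and $r\le2h^{\beta/(p+2)}$. ∎

**Proof of Theorem 4.** Part 1 follows from Lemmas 1 and 2, since $N>h^2/2$ and $64\sqrt2<91$.

For part 2, apply Lemma 3 in two ways:

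- Take $B(i,j)=j-i+1$, which has rank at most $2$ and $\|B\|_F\le h^2$. With $\beta=2$ and $p=m-4$, the exponent is $4/(m-2)$.
- Take $B$ from Lemma 2 with $b=\lfloor\sqrt m\rfloor$. With $\beta=1+\eta_b$ and $p=m-b-4$, the exponent is $(2+2\eta_b)/(m-b-2)$.

In both cases, $m\ge7$ ensures $p\ge1$ and $16p+256\le44m$. Also $\operatorname{rank}A\le m\le h\le n$. Applying Lemma 1 to the construction with the smaller exponent completes the proof. ∎
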